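\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\newcommand{\qg}{\hat q_{\mathtt g}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\supp}{supp}

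\begin{document}
\title{The Linear-Programming Exponent of Mixed Codes, and Distances at Which It Is Not Attained}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixed code uses alphabets of different sizes in different coordinates. For finitely many sizes, each occupying a fixed fraction of the coordinates, we determine the exponent of the optimum of Delsarte's linear program at every relative distance below the Plotkin threshold. It is an infimal convolution of one-alphabet functions, and is strictly smaller than the first linear-programming bound of Yehezkeally et al.\ whenever two sizes occur. We then show that mixed codes are exponentially smaller than this optimum at all sufficiently small relative distances. If the largest alphabet has at least $30$ symbols and occupies a fraction $p$ of the coordinates, this holds at all relative distances up to $2p/3$. The size of this last gain is not quantified.
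\end{abstract}

\section{Introduction}

Most of the asymptotic theory of codes concerns a single alphabet. Storage media whose cells lose levels at different speeds lead instead to \emph{mixed} codes, in which the alphabet depends on the coordinate. Sidorenko et al.~\cite{Sid} proved a Singleton bound for them, and linear and semidefinite programs have been solved for short binary/ternary codes~\cite{BHOS,Lit}. Yehezkeally, Al~Kim, Puchinger and Wachter-Zeh~\cite{YAPW} extended the Elias--Bassalygo bound and the first linear-programming (LP) bound~\cite{MRRW,Lev} to bounded mixed alphabets. We know of no later asymptotic bound in that setting.

For one alphabet, the picture changed in 2026. The binary bounds of~\cite{MRRW} were improved by OpenAI~\cite{OAI} and by Alrabiah and Guruswami~\cite{AG}; see also~\cite{Barg,GJL}. Salmon~\cite{Sal1,Sal2} then found the exact exponent of the binary Delsarte program. For $q>2$, the best bound known to us is the classical--quantum channel bound of~\cite{AG}, optimized over all channels by Akhiiarov et al.~\cite{ABCR}. These developments raise two questions about mixed codes: what is the best exponent that linear programming can give, and do codes attain it? We answer the first, and answer the second negatively on a range of distances.

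Section~\ref{sec:contr} lists our results and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:one} studies an extremal function attached to each alphabet, and Section~\ref{sec:bounds} derives the bounds from it. Section~\ref{sec:conc} evaluates them on examples from~\cite{YAPW}.

\section{Main contribution}\label{sec:contr}

Throughout, the alphabet sizes and their proportions are fixed.
\begin{enumerate}
\item[(i)] We find the exponent of the Delsarte program for mixed codes, in which every alphabet has its own weight variable (Theorem~\ref{th:lp}). It is obtained by dividing the distance among the alphabets in the least favorable way.
\item[(ii)] With two or more alphabet sizes, this exponent is strictly below the LP bound of~\cite[Th.~18]{YAPW} at every distance below the Plotkin threshold (Corollary~\ref{cor:compare}). It is also no larger than any bound obtained by assigning a classical--quantum channel to each alphabet (Lemma~\ref{lem:channel}).
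\item[(iii)] Codes fall short of this exponent for small $\delta$, and for all $\delta\le 2p/3$ when the largest alphabet has at least $30$ symbols and proportion $p$ (Theorem~\ref{th:beyond}). For several alphabets we do not settle the other distances.
\end{enumerate}

For the binary alphabet alone, (i) is Salmon's theorem in variational form. Bounding the program from below by mass concentration is an idea of~\cite[Ch.~1]{OAI} and~\cite{Sal1}, and the use of an obstacle problem is due to~\cite{Sal2}. Our new steps in (i) are two inequalities that survive products of different alphabets: an interpolation inequality, and Lemma~\ref{lem:slope}. For (iii), we show that the distance distribution of a near-optimal solution of the program must oscillate in all alphabets simultaneously, in a way that is impossible for a code.

\section{Preliminaries}\label{sec:prelim}

Fix integers $2\le q_1<\dots<q_m$ and positive $p_1,\dots,p_m$ with sum $1$. Let $\cQ=\prod_b(\mathbb Z/q_b\mathbb Z)^{n_b}$, where $n=\sum_b n_b\to\infty$ and $n_b/n\to p_b$. Logarithms are natural. We put
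\[
\log\qg=\sum_bp_b\log q_b,\qquad \delta^*=\sum_bp_b(1-1/q_b),
\]
and $h_q(x)=x\log(q-1)-x\log x-(1-x)\log(1-x)$. Let $0<\delta<\delta^*$ and $d=\lfloor\delta n\rfloor$. Let $A(n,d)$ be the largest size of a code in $\cQ$ with Hamming distance at least $d$, and let $R(\delta)=\limsup\log A(n,d)/\log|\cQ|$. We write $X\lesssim Y$ for $X\le e^{o(n)}Y$. The letters $c,C$ denote positive constants.

A word or character has \emph{type} $\w\in[0,1]^m$ if its weight in block $b$ is $n_bw_b$. A \emph{radial} function $f$ depends only on the type, and $f[\w]$ denotes its sum over the type $\w$. Let $\hat f(\xi)=|\cQ|^{-1}\sum_xf(x)\overline{\xi(x)}$, and let $\|\cdot\|_1$ be the unnormalized $\ell^1$ norm. For radial $a,f$,
\[
(a,f):=\sum_\w a(\w)f[\w]=|\cQ|\sum_\bj\hat a(\bj)\hat f[\bj].
\]

A radial $a$ is \emph{feasible} if $a(0)=1$, $a\ge0$, $\hat a\ge0$, and $a(x)=0$ for $0<\wt(x)<d$. Its \emph{density} is $\rho=\hat a(0)$. A code $\cC$ gives a feasible $a$ of density $|\cC|/|\cQ|$, by averaging $|\cC\cap(\cC+x)|/|\cC|$ over each type. Delsarte's bound~\cite{Del} is $A_\LP(n,d)=\max\rho|\cQ|$. By duality, it is the minimum of $f(0)/\hat f(0)$ over radial $f$ with $\hat f\ge0$, $\hat f(0)>0$, and $f(x)\le0$ for $\wt(x)\ge d$.

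For an alphabet of size $q$ and $u=(\alpha,\beta)\in\C^2$, put
\[
\ha=\alpha+(q-1)\beta,\quad\hb=\alpha-\beta,\quad\gamma=\beta/\alpha,\quad\omega=\hb/\ha .
\]
With one vector $u_b$ for each block, the MacWilliams identity reads
\begin{align*}
P_f(u)&:=\sum_\w f[\w]\prod_b\alpha_b^{n_b(1-w_b)}\beta_b^{n_bw_b}\\
&=\sum_\bj\hat f[\bj]\prod_b\ha_b^{n_b(1-j_b)}\hb_b^{n_bj_b}.
\end{align*}
A function of $u$ evaluated at $\gamma$ means its value at $u=(1,\gamma)$. We write $u^\vee$ for the vector whose hatted coordinates are $(|\ha|,|\hb|)$.

\section{The extremal function of an alphabet}\label{sec:one}

Fix $q$. Let $M_0(u)=\max(|\alpha|,|\beta|)$ and $M_1(u)=\max(|\ha|,|\hb|)$, so that $M_0\le M_1\le qM_0$. In the $\gamma$-plane, let $\T$ be the unit circle and let $\bS$ be the circle or line $|\ha|=|\hb|$. With $\zeta=(q-2)/2$, the latter is given by $\re\gamma=-\zeta|\gamma|^2$.

\begin{definition}
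For $0\le L\le\log q$, let $V_L$ be the largest subharmonic function on $\C$ below $Q_L=\min(\log M_0,\log M_1-L)$. Put $V_L(\alpha,\beta)=\log|\alpha|+V_L(\beta/\alpha)$ and
\[
\Delta_q(L)=\sup_{0<r<1}V_L(r)/\log r .
\]
\end{definition}

By Poisson modification, $V_L$ is harmonic where $V_L<Q_L$. It is also harmonic off $\T\cup\bS$, since $Q_L$ is superharmonic there. The minorants $\log|\ha/q|$ and $\log|\alpha|-L$ give $V_L(1)=0$ and $V_L(0)=-L$. Exchanging the two coordinate systems gives
\begin{equation}\label{eq:sym}
V_L(\alpha,\beta)=V_{\log q-L}(\ha,\hb)-L .
\end{equation}

For $0<\theta<1$, let $M_\theta$ be the complex interpolation norm. Thus $M_\theta(u)$ is the infimum of $\sup_t\max\{M_0(\Phi(it)),M_1(\Phi(1+it))\}$ over bounded continuous $\Phi$ on the strip $0\le\re s\le1$, holomorphic inside, with $\Phi(\theta)=u$.

\begin{lemma}\label{lem:interp}
We have $V_L=\min_{\theta}(\log M_\theta-\theta L)$ and $\log M_\theta=\max_L(V_L+\theta L)$. In particular, $V_L$ is Lipschitz on the unit sphere of $\C^2$, and is concave, non-increasing and $1$-Lipschitz in $L$.
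\end{lemma}
\begin{IEEEproof}
By Calder\'on's duality theorem~\cite[\S4.5]{BL}, $M_{\re s}(u)=\sup_F|F(s)\cdot u|$. Here $F$ ranges over the bounded holomorphic maps on the strip with boundary values in the dual unit balls of $M_0$ and $M_1$. Hence $\log M_{\re s}(u)$ is plurisubharmonic in $(s,u)$ and convex in $\re s$. The bounds $\max(M_0,q^{\theta-1}M_1)\le M_\theta\le M_0^{1-\theta}M_1^\theta$ show that it is continuous at the endpoints, with slopes in $[0,\log q]$.

By Kiselman's minimum principle~\cite{Kis}, the stated minimum is plurisubharmonic, so it is at most $V_L$. The three-lines theorem applied to $V_L\circ\Phi$ gives the reverse inequality. The second formula is Legendre inversion.
\end{IEEEproof}

\begin{lemma}\label{lem:major}
$V_L(\alpha,\beta)\le V_L(|\alpha|,|\beta|)$ and $V_L(u)\le V_L(u^\vee)$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:sym} it suffices to prove the first claim. We use two-point symmetrization. Note that $Q_L(\gamma')\le Q_L(\gamma)$ if $|\gamma'|=|\gamma|$ and $|\re\gamma'|\le\re\gamma$.

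Let $\iota$ be a reflection and $S$ a sector, with $Q_L\circ\iota\le Q_L$ in $S$ and $V_L\circ\iota\le V_L$ on $\partial S$. Replacing $V_L$ by $\max(V_L,V_L\circ\iota)$ inside $S$ gives a subharmonic minorant of $Q_L$. Hence $V_L\circ\iota\le V_L$ in $S$.

Take first $\iota\gamma=-\bar\gamma$ and the right half-plane. Since $V_L(\bar\gamma)=V_L(\gamma)$, this gives $V_L(-\gamma)\le V_L(\gamma)$ for $\re\gamma\ge0$. Next, for $0<\phi<\pi$, take $\iota\gamma=e^{i\phi}\bar\gamma$ and $S=\{(\phi-\pi)/2<\arg\gamma<\phi/2\}$. On one side of $S$ we have $\iota\gamma=\gamma$, and on the other $\iota\gamma=-\gamma$. As $S$ contains the positive axis, $V_L(re^{i\phi})\le V_L(r)$.
\end{IEEEproof}

Consequently, $V_L(r)$ is convex in $\log r$, and $\Delta_q(L)$ is its left derivative at $r=1$. As a supremum of continuous convex functions of $L$, the function $\Delta_q$ is convex and lower semicontinuous, hence continuous. It is positive for $L>0$, because $V_L(0)<0$. So it increases strictly from $\Delta_q(0)=0$ to $\Delta_q(\log q)=1-1/q$.

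\begin{lemma}\label{lem:slope}
For $-\frac1{q-1}\le\gamma\le1$ and $0<r<1$,
\[
V_L(r\gamma)\ge V_L(\gamma)+\Delta_q(L)\log r .
\]
\end{lemma}
\begin{IEEEproof}
For $\gamma\ge0$ this follows from convexity, and for $q=2$ the function $V_L$ is even. Let $q\ge3$ and $\gamma=-s$ with $0<s\le1/(q-1)$. Put $K=s+1/s$. Then $K-2\ge4\zeta^2/(2\zeta+1)\ge\zeta\ge\frac12$.

In the unit disc, $-V_L$ is non-negative and superharmonic. It is therefore a positive mixture of Poisson kernels and of Green functions with poles on $\bS\setminus\{0\}$. For such a kernel $k$, let $D_k=\lim_{r\uparrow1}k(r)/\log(1/r)$. By Fatou's lemma, the mixture of the $D_k$ is at most $\Delta_q(L)$. It thus suffices to show that $D_k+s\frac{d}{ds}k(-s)\ge0$.

For the Poisson kernel at $e^{i\psi}$, with $x=\cos\psi$, this quantity is
\[
\frac1{1-x}-\frac{2Kx+4}{(K+2x)^2}=\frac{(K+2)(K-2+2x+2x^2)}{(1-x)(K+2x)^2}\ge0 .
\]
For a pole $\gamma'$ with $N=|\gamma'|^{-2}>1$, we have $k(-s)=\frac12\log\frac{N-2\zeta s+s^2}{Ns^2-2\zeta s+1}$. Put $\Pi=(Ns-2\zeta+1/s)(N/s-2\zeta+s)>0$. The quantity is then
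\begin{multline*}
\frac{N-1}{N+1+2\zeta}-\frac{(N-1)(N+1-\zeta K)}{\Pi}\\
=\frac{(N-1)(K+2)\,[N(K-2-\zeta)+\zeta(2\zeta-1)]}{(N+1+2\zeta)\,\Pi},
\end{multline*}
which is non-negative.
\end{IEEEproof}

For $0\le w\le1$, let
\[
\kappa_L(w)=\inf_{\alpha,\beta>0}\{V_L(\alpha,\beta)-(1-w)\log\alpha-w\log\beta\},
\]
and define $\hat\kappa_L$ in the same way using $\ha,\hb>0$. Both are continuous, with $\kappa_L(0)=-L$ and $\hat\kappa_L(0)=-\log q$. Moreover, $\kappa_L=0$ on $[\Delta_q(L),1-1/q]$. On a single block, Cauchy's inequality shows that $|P_f|\le e^{nV_L}$ implies $|f[w]|\le e^{n\kappa_L(w)}$ and $|\hat f[j]|\le e^{n\hat\kappa_L(j)}$. By maximality, $|P_f|\le e^{nV_L}$ holds whenever $\|f\|_1\le1$ and $\|\hat f\|_1\le e^{-nL}$.

\section{Bounds}\label{sec:bounds}

Write $\Delta_b=\Delta_{q_b}$. A \emph{split} is a vector $\mathbf L$ with $0\le L_b\le\log q_b$ and $\sum_bp_b\Delta_b(L_b)\le\delta$. Define
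\[
\Lambda(\delta)=\max_{\text{splits }\mathbf L}\ \sum_bp_bL_b .
\]
By Lagrange duality, there is $\lambda>0$ with
\begin{equation}\label{eq:lagr}
\Lambda(\delta)=\lambda\delta+\sum_bp_b\max_L\,(L-\lambda\Delta_b(L)),
\end{equation}
and every optimal split attains these maxima. For a split, let $\kappa_{\mathbf L}(\w)=\sum_bp_b\kappa_{L_b}(w_b)$, and define $\hat\kappa_{\mathbf L}$ likewise.

\subsection{The optimal linear-programming bound}

The following estimate is proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
For every split $\mathbf L$ and all feasible $a$, both
\[
S=\sum_\w a(\w)e^{n\kappa_{\mathbf L}(\w)}\quad\text{and}\quad\hat S=|\cQ|\sum_\bj\hat a(\bj)e^{n\hat\kappa_{\mathbf L}(\bj)}
\]
are $\lesssim\exp(-n\sum_bp_bL_b)$.
\end{proposition}

\begin{theorem}\label{th:lp}
For $0<\delta<\delta^*$,
\[
\lim_{n\to\infty}\tfrac1n\log A_\LP(n,\lfloor\delta n\rfloor)=\log\qg-\Lambda(\delta).
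\]
In particular, $R(\delta)\le1-\Lambda(\delta)/\log\qg$.
\end{theorem}
\begin{IEEEproof}
The term $\bj=0$ of $\hat S$ gives $\rho\lesssim e^{-n\Lambda(\delta)}$, which is the upper bound.

For the lower bound, fix $L^*>\Lambda(\delta)$ and put $r=e^{-\lambda\theta}$. By Lemma~\ref{lem:interp}, for each alphabet,
\[
\theta^{-1}\log M_\theta(1,r)=\max_L\,(L-\lambda V_L(r)/\log r).
\]
As $\theta\downarrow0$, this tends to $\max_L(L-\lambda\Delta_q(L))$ by Dini's theorem. By~\eqref{eq:lagr}, we may fix $\theta$ with
\[
\textstyle\sum_bp_b\log M_{\theta,b}(1,r)-\delta\log r<\theta L^* .
\]
Let $f$ be radial and let $|\gamma_b|=r$ for all $b$. Take nearly optimal maps $\Phi_b$ with $\Phi_b(\theta)=(1,\gamma_b)$, and apply the three-lines theorem to $P_f(\Phi_1(s),\dots,\Phi_m(s))$. With Lemmas~\ref{lem:interp} and~\ref{lem:major}, this gives
\[
|P_f(\gamma)|\le\|f\|_1^{1-\theta}\|\hat f\|_1^\theta\prod_bM_{\theta,b}(1,r)^{n_b}.
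\]
By Cauchy's inequality, for large $n$,
\[
\sum_{\wt(x)<d}|f(x)|\le\tfrac12e^{n\theta L^*}\|f\|_1^{1-\theta}\|\hat f\|_1^\theta .
\]
Now let $f$ be feasible for the dual program. Then $\|\hat f\|_1=f(0)$. Since $\sum_xf(x)>0$ and $f\le0$ at weights at least $d$, the left side is at least $\|f\|_1/2$. Hence $|\cQ|\hat f(0)\le\|f\|_1\le e^{nL^*}f(0)$, so $A_\LP\ge|\cQ|e^{-nL^*}$.
\end{IEEEproof}

\subsection{Comparison with known bounds}

The case $m=1$ identifies $\log q-\Delta_q^{-1}(\delta)$ with the one-alphabet LP exponent. Any known LP bounds for the separate alphabets can therefore be inserted into Theorem~\ref{th:lp}. The first LP bound~\cite{MRRW,Lev} gives a closed form.

\begin{corollary}\label{cor:compare}
If $0\le\delta_b\le1-1/q_b$ and $\sum_bp_b\delta_b\le\delta$, then
\[
\log\qg-\Lambda(\delta)\le\sum_bp_bh_{q_b}\Bigl(\tfrac1{q_b}\bigl(\sqrt{(q_b-1)(1-\delta_b)}-\sqrt{\delta_b}\bigr)^2\Bigr).
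\]
For $m\ge2$ and $0<\delta<\delta^*$, some choice of the $\delta_b$ makes the right side strictly smaller than the exponent in~\cite[Th.~18]{YAPW}.
\end{corollary}
\begin{IEEEproof}
Only the last claim needs proof. Put $\bar q=\sum_bp_bq_b$. Let $D$ be the minimum of $\sum_bp_bq_b\delta_b$ over $0\le\delta_b\le1$ with $\sum_bp_b\delta_b=\delta$. Then $D<\bar q-1$. Define
\[
\varrho(q)=\frac{(q-1)t}{1+(q-1)t},\qquad D(q)=\frac{(q-1)(1-\sqrt t)^2}{1+(q-1)t},
\]
with $t\in(0,1)$ determined by $D(\bar q)=D$. The exponent in~\cite{YAPW} is $h_{\bar q}(\varrho(\bar q))$.

Take $\delta_b=D(q_b)/q_b$, so that our right side is $\sum_bp_bh_{q_b}(\varrho(q_b))$. Both $\varrho$ and $D(\cdot)$ are strictly concave. Hence $\sum_bp_bq_b\delta_b\le D$, which forces $\sum_bp_b\delta_b\le\delta$, and $\sum_bp_b\varrho(q_b)<\varrho(\bar q)$. Finally, $h_q(x)$ is jointly concave in $(q,x)$ and increasing for $x\le1-1/q$.
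\end{IEEEproof}

By~\cite[Th.~3.2, Cor.~3.3]{ABCR}, the optimized $q$-ary channel bound is the infimum of $\log q-D$ over the matrices of the next lemma with $p_{\mathrm e}<\delta$. The lemma shows that combining channels for the separate alphabets cannot improve on Theorem~\ref{th:lp}.

\begin{lemma}\label{lem:channel}
Let $G\succeq0$ have trace $1$ and $q\times q$ blocks, with block-diagonal part $G_0$. Let $D=S(G_0)-S(G)$, where $S$ is the von Neumann entropy, and let $p_{\mathrm e}=\sum_{x\ne y}\|(G^{1/2})_{xy}\|_F^2$. Then $\Delta_q(D)\le p_{\mathrm e}$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi$ project onto the eigenvalues of $G^{\otimes n}$ above $e^{-n(S(G)+\epsilon)}$, and $\Pi_0$ onto those of $G_0^{\otimes n}$ below $e^{-n(S(G_0)-\epsilon)}$. Then $X=\Pi_0\Pi(G^{1/2})^{\otimes n}\Pi_0$ is within $o(1)$ of $(G^{1/2})^{\otimes n}$ in Frobenius norm. Also, $0\preceq X\preceq e^{n(S(G)+\epsilon)/2}\Pi_0G^{\otimes n}\Pi_0$.

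Let $f$ be the radial average of $z\mapsto\sum_x\|X_{x,x+z}\|_F^2$. Then $f,\hat f\ge0$, $\|f\|_1\le1$, and $\|\hat f\|_1=f(0)\le e^{-n(D-2\epsilon)}$. Mass $1-o(1)$ of $f$ lies at weights $(p_{\mathrm e}+o(1))n$. So $V_{D-2\epsilon}(r)\ge p_{\mathrm e}\log r$ for $r<1$. Let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Beyond linear programming}

We need a form of the Elias--Bassalygo construction. For $0<y<1-1/q$, define a random distribution $\pi$ on $\mathbb Z/q\mathbb Z$ such that two independent samples from $\pi$ differ with overall probability $y$.
\begin{itemize}
\item For $y\le2/q$, let $J>y/2$ be the smaller root of $2J-qJ^2/(q-1)=y$. Give a uniformly random symbol probability $1-J$, and spread the rest evenly.
\item For $y>2/q$, randomize between the choice for $2/q$ and the uniform distribution, as in the hybrid bound of~\cite{Kai}.
\end{itemize}
Let $E_q(y)$ be the expected entropy of $\pi$. It is continuous and increasing. It exceeds $h_q(y/2)$ for $y\le2/q$, is affine beyond that, and tends to $\log q$ as $y\to1-1/q$.

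Fix an optimal split $\mathbf L$. A sequence of feasible functions is \emph{extremal} if $\rho=e^{-n\Lambda(\delta)+o(n)}$. A pair $(\w^0,\phi)$ of real $m$-vectors is \emph{admissible} if $\phi_1/\pi$ is irrational and, for all $b$,
\[
\Delta_b(L_b)<w_b^0<1-1/q_b,\qquad E_{q_b}(w^0_b)>L_b .
\]
Let $\Bin_\y$ be the law of the type when the weights are independent binomials with parameters $(n_b,y_b)$. The sequence is \emph{smooth} at $(\w^0,\phi)$ if, for every small enough box $W$ centered at $\w^0$, there are $\nu,\eta>0$ such that
\begin{equation}\label{eq:smooth}
\Bigl|\sum_{\w\in W}a(\w)\Bin_\y(\w)\,e^{i\sum_b\phi'_bn_bw_b}\Bigr|\le\rho e^{-\eta n}
\end{equation}
for large $n$, whenever $|\y-\w^0|_\infty\le\nu$ and $|\phi'-\phi|_\infty\le\nu$.

Appendix~\ref{app:smooth} proves the first of the next two propositions. Appendices~\ref{app:geom} and~\ref{app:test} prove the second.

\begin{proposition}\label{prop:smooth}
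An extremal sequence arising from codes is smooth at every admissible pair.
\end{proposition}

\begin{proposition}\label{prop:osc}
Suppose that $\delta$ is sufficiently small, or that $q_m\ge30$ and $\delta\le\frac23p_m$. Then there is an admissible pair at which no extremal sequence is smooth.
\end{proposition}

\begin{theorem}\label{th:beyond}
For all $(q_b)$ and $(p_b)$, there is $\delta_0>0$ such that
\[
R(\delta)<1-\Lambda(\delta)/\log\qg\qquad\text{for }0<\delta\le\delta_0 .
\]
If $q_m\ge30$, one may take $\delta_0=\frac23p_m$.
\end{theorem}
\begin{IEEEproof}
Equality would give an extremal sequence of codes along a subsequence of lengths. This contradicts Propositions~\ref{prop:smooth} and~\ref{prop:osc}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

Consider alphabet sizes $2,3,5,7$ in equal proportions, at $\delta=1/2$. The LP, Singleton and Elias--Bassalygo bounds in~\cite{YAPW} give rates of about $0.593$, $0.335$ and $0.306$, respectively. Corollary~\ref{cor:compare} with $(\delta_b)=(0.25,0.42,0.62,0.71)$ already gives $R(1/2)<0.177$.

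Two further examples in~\cite{YAPW} have sizes $8,16,32$ in proportions $\frac14,\frac14,\frac12$, and sizes $24,32$ in proportions $\frac14,\frac34$. By Theorem~\ref{th:beyond}, no Delsarte certificate is asymptotically tight for them when $\delta\le1/3$ and $\delta\le1/2$, respectively.

We leave open whether Theorem~\ref{th:beyond} extends to all $\delta<\delta^*$. Our argument needs one value of the parameter $t_0$ of Appendix~\ref{app:geom} that suits all alphabets at once, and we have found one only in the stated range.

\appendix

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We use a theorem of Bergweiler and Eremenko~\cite[Th.~1]{BE}. It states that a conjugation-invariant measure on $\C$ of mass at most $1$, whose logarithmic potential satisfies $v(z)\le v(|z|)$, is a weak limit of normalized zero distributions of polynomials with positive coefficients.

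\begin{lemma}\label{lem:forms}
Let $U$ be plurisubharmonic on $\C^2$, continuous off $0$ and conjugation-invariant, with $U(tu)=U(u)+\log|t|$. Suppose that $U(x,y)\le U(|x|,|y|)$ in some real linear coordinates. Then there are real forms $P$ of degree $n$ with $|P|\lesssim e^{nU}$, whose coefficients of $x^{n-k}y^k$ are $\gtrsim\inf_{x,y>0}e^{nU(x,y)}x^{k-n}y^{-k}$, uniformly in $k$.
\end{lemma}
\begin{IEEEproof}
By the quoted theorem, there are forms $F$ with positive coefficients such that $\log|F|/\deg F\to U$ in $L^1_{\rm loc}$. Hartogs' lemma gives the uniform upper bound $U+o(1)$. In the open positive quadrant the convergence is locally uniform, because $F(x,y)$ is the maximum of $|F|$ on the bidisc with radii $x,y$.

Substitute $(x+\epsilon'y,y+\epsilon'x)$ with $\epsilon'$ small. For any $\epsilon>0$, we obtain a form $F$ of some degree $N$, with positive coefficients, such that $|F|\le e^{N(U+\epsilon)}$ everywhere and $F\ge e^{N(U-\epsilon)}$ on the closed quadrant. Take $P=F^{\lfloor n/N\rfloor}(x+y)^{n\bmod N}$. By the method of types, its coefficients are within a factor $e^{o(n)}$ of their Chernoff bounds. Now let $\epsilon\to0$ slowly.
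\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:upper}]
By continuity in $\mathbf L$, we may assume that $\delta'=\sum_bp_b\Delta_b(L_b)<\delta$. Fix $r<1$.

In each block, apply Lemma~\ref{lem:forms} to $V_{L_b}$ in the coordinates $(\alpha,\beta)$. Let $P_f$ be the product of the resulting forms. Then $f[\w]\gtrsim e^{n\kappa_{\mathbf L}(\w)}$ and $|\hat f[\bj]|\lesssim e^{n\hat\kappa_{\mathbf L}(\bj)}$.

The map $(\alpha,\beta)\mapsto(\alpha,r\beta)$ has positive entries in the hatted coordinates. By Lemma~\ref{lem:major}, we may therefore apply Lemma~\ref{lem:forms} to $V_{L_b}(\alpha,r\beta)$ in those coordinates. Let $P_g$ be the product of these forms. Then $|g[\w]|\lesssim r^{\sum n_bw_b}e^{n\kappa_{\mathbf L}(\w)}$, and Lemma~\ref{lem:slope} gives $\hat g[\bj]\gtrsim r^{n\delta'}e^{n\hat\kappa_{\mathbf L}(\bj)}$.

Since $a,\hat a\ge0$, and $a$ vanishes at weights $1,\dots,d-1$,
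\[
S\lesssim(a,f)\lesssim\hat S\lesssim r^{-n\delta'}(a,g)\lesssim r^{-n\delta'}\bigl(e^{-n\sum p_bL_b}+r^dS\bigr).
\]
The term containing $r^dS$ is exponentially smaller than $S$ and can be dropped. Finally, let $r\uparrow1$.
\end{IEEEproof}

\subsection{Smoothness of codes}\label{app:smooth}

For a product distribution $\pi=\bigotimes_i\pi_i$ on $\cQ$, let $T_t$ be the noise operator that keeps each coordinate with probability $t$ and otherwise resamples it from $\pi_i$. Let $d_b$ denote the Hamming distance in block $b$. The next proof combines the Cauchy--Schwarz amplification familiar from Bourgain's two-source extractor~\cite{Bou} with Lindeberg's replacement method.

\begin{lemma}\label{lem:core}
Fix $t,c_0>0$ and $\phi$ with $\phi_1/\pi$ irrational. There is $\epsilon>0$ such that the following holds for large $n$. Suppose that all $\pi_i(x)\ge c_0$, and that a probability measure $\mu$ satisfies $\|T_t(\mu/\pi)\|_{L^2(\pi)}\le e^{\epsilon n}$. Then, for independent $X,X'\sim\mu$ and $|\phi'-\phi|_\infty\le\epsilon$,
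\[
\bigl|\E\,e^{i\sum_b\phi'_bd_b(X,X')}\bigr|\le e^{-\epsilon n}.
\]
\end{lemma}
\begin{IEEEproof}
Replace each symbol by its indicator vector, so that words become integer vectors. Let $\langle\cdot,\cdot\rangle$ be the inner product weighted by $\phi'_b$ in block $b$. The left side is $B=|\E e^{i\langle X,X'\rangle}|$. Let $Y=\sum_{k=1}^{\ell}(X_{2k-1}-X_{2k})$, with independent $X_k\sim\mu$, and let $Y'$ be an independent copy. Two applications of H\"older's inequality give
\[
B^{4\ell^2}\le\E\,e^{i\langle Y,Y'\rangle}.
\]

Let $Z$ have independent integer entries, with probabilities proportional to $e^{-\tau|z|}$, where $\tau>0$ and $e^{-2\tau}\ge1-t$. In each coordinate, the channel $\mathsf W\colon x\mapsto\pm x+Z$ has likelihood ratios at least $1-t$. It therefore equals $T_t$ followed by the channel $\bar{\mathsf W}+(\mathsf W-\bar{\mathsf W})/t$, where $\bar{\mathsf W}$ is its $\pi_i$-average. By Cauchy--Schwarz, for every set $\mathcal B$,
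\[
\Pr\nolimits_\mu(\pm X+Z\in\mathcal B)\le e^{\epsilon n}\Pr\nolimits_\pi(\pm X+Z\in\mathcal B)^{1/2}.
\]
Replace the summands of $Y$ by samples from $\pi$, one at a time, conditioning on the others and using Jensen's inequality. This yields
\[
\Pr(Y+Z\in\mathcal B)\le e^{2\epsilon n}\,\nu(\mathcal B)^{4^{-\ell}},
\]
where $\nu=\bigotimes_i\nu_i$ is the law of $Y+Z$ after all replacements. Note that $\nu(y+z)\le e^{\tau\|z\|_1}\nu(y)$.

Let $\mathcal B=\{y:\Pr(Y=y)>K^n\nu(y)\}$, so that $\nu(\mathcal B)\le K^{-n}$. Choose $\mathcal Z=\{z:\|z\|_1\le Cn\}$ with $\Pr(Z\in\mathcal Z)\ge\frac12$. For $K$ large, independently of $\ell$,
\[
\nu(\mathcal B+\mathcal Z)\le|\mathcal Z|e^{\tau Cn}K^{-n}\le e^{-n}.
\]
Hence $\Pr(Y\in\mathcal B)\le2\exp(2\epsilon n-4^{-\ell}n)$. Off $\mathcal B$, the density of $Y$ with respect to $\nu$ has squared $L^2$ norm at most $K^n$. Therefore
\[
B^{4\ell^2}\le4\exp(2\epsilon n-4^{-\ell}n)+K^n\prod_i\varpi_i,
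\]
where $\varpi_i\le1$ is the norm of the kernel $e^{i\langle y,y'\rangle}$ on $L^2(\nu_i)$.

Let coordinate $i$ lie in block $1$, and first take $\phi'=\phi$. For independent $y,y'\sim\nu_i$, let $k$ be the difference of the first two entries of $y-y'$. Bounding $\varpi_i$ by the Schatten $4$-norm, and then using the characteristic function of $\pi_i$, gives
\[
\varpi_i^4\le\E\bigl(1-2c_0^2(1-\cos\phi_1k)\bigr)^{2\ell}.
\]
The variable $k$ contains $4\ell$ independent summands, each taking both values $\pm1$ with probability at least $c_0$. Since $\phi_1/\pi$ is irrational, Weyl's criterion shows that $\phi_1k$ becomes equidistributed modulo $2\pi$ as $\ell\to\infty$, uniformly in $\pi_i$. So $\varpi_i\to0$ uniformly.

Fix $\ell$ such that $K^n\prod_i\varpi_i\le3^{-n}$. By continuity, this product is at most $2^{-n}$ for $\phi'$ near $\phi$. A small enough $\epsilon$ now gives the claim.
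\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:smooth}]
Proposition~\ref{prop:upper} and extremality have the following consequence. If $f=\bigotimes_bf_b$ is radial, with $\|f_b\|_1\le K_b$ and $\|\hat f_b\|_1\le K_be^{-n_bL_b}$, then
\begin{equation}\label{eq:star}
\textstyle\sum_\w a(\w)\,|f[\w]|\lesssim\rho\prod_bK_b .
\end{equation}
They also give $a\lesssim\rho$ on a small box $W$ about $\w^0$, since $\kappa_{\mathbf L}=0$ there.

For $\y$ near $\w^0$, draw the $\pi_i$ independently as in the definition of $E_{q_b}(y_b)$. Choose $L_b'$ with $L_b<L_b'<E_{q_b}(w_b^0)$. Let $\pi^\circ$ be the restriction of $\pi$ to the words whose block $b$ has probability at most $e^{-n_bL_b'}$, for every $b$. Define
\[
f_t(x-x')=|\cQ|\,\E\,\pi^\circ(x)\pi^\circ(x')\prod_i\Bigl(1-t^2+t^2\frac{1_{x_i=x'_i}}{\pi_i(x_i)}\Bigr).
\]
This is a product over the blocks of non-negative, positive definite radial functions. Each factor has $\ell^1$ norm at most $1$. Its Fourier $\ell^1$ norm is its value at $0$, which is at most $e^{-n_bL_b'}(1+Ct^2)^{n_b}$.

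Fix a small $t>0$ and put $\mu=\rho^{-1}\pi^\circ1_\cC$, with total mass $|\mu|$. By~\eqref{eq:star},
\[
\E|\mu|^2\le\E\|T_t(\mu/\pi)\|_{L^2(\pi)}^2=(a,f_t)/\rho\lesssim1 .
\]
The $\pi$ with $\|T_t(\mu/\pi)\|>e^{\epsilon n}|\mu|$ contribute $\lesssim e^{-2\epsilon n}$ to $\E|\mu|^2$. For all other $\pi$, apply Lemma~\ref{lem:core} to $\mu/|\mu|$. We obtain
\[
\Bigl|\sum_\w a(\w)f_0[\w]e^{i\sum_b\phi'_bn_bw_b}\Bigr|\lesssim\rho e^{-\epsilon n}.
\]

By Hoeffding's inequality, $0\le\Bin_\y-f_0[\cdot]\le e^{-cn}$. So we may replace $f_0$ by $\Bin_\y$ inside $W$. Outside $W$, some $|w_b-y_b|$ exceeds a constant $\nu_1>0$. Multiply the $b$-th factor of $f_0$ by $e^{\pm hn_b(w_b-y_b)}$. Its $\ell^1$ norm is then at most $e^{h^2n_b}$. Its Fourier norm is at most $e^{(Ch-L_b')n_b}\le e^{-n_bL_b}$ for small $h$. By~\eqref{eq:star}, the types outside $W$ contribute $\lesssim\rho\sum_be^{(h^2-h\nu_1)n_b}$, which is exponentially smaller than $\rho$.
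\end{IEEEproof}

\subsection{A common admissible pair}\label{app:geom}

We first consider one alphabet, with $0<L\le L^\circ:=\max(\frac12\log q,\log\frac q2)$. We have $|\beta|\le2M_1/q$. By Cauchy--Schwarz, also $|\alpha+(q-1)e^{i\phi}\beta|/q\le\min(M_0,q^{-1/2}M_1)$. These minorants show that
\begin{equation}\label{eq:outside}
V_L=0\text{ on }\T,\qquad V_L\ge(1-1/q)\log|\gamma|\text{ for }|\gamma|\ge1 .
\end{equation}
In the disc, $-V_L$ is therefore the Green potential of a conjugation-invariant measure $\mu_L$. This measure is carried by
\[
\Gamma_L=\{\gamma\in\bS:|\gamma|\le1,\ V_L=\log|\hb|-L\}.
\]
By~\eqref{eq:sym} and~\eqref{eq:outside}, when $L=\frac12\log q$ the set $\Gamma_L$ is all of $\bS$ in the closed disc.

Let $\sigma(\phi)$ be the radial derivative of $V_L$ at $e^{i\phi}$, taken from inside. It is the Poisson integral of $\mu_L$. Thus $\sigma(0)=\Delta_q(L)$, and $\sigma$ has mean $\bar\sigma=\|\mu_L\|\le1$. If $L<\frac12\log q$, the forms $(1-w)\alpha+we^{i\phi}\beta$ remain minorants for some $w<1-1/q$. In that case $\max\sigma<1-1/q$.

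\begin{lemma}\label{lem:turan}
Suppose that $q\ge4$ or $\bar\sigma<1-1/q$. For all $k>1$ with $k\ge q-1$,
\[
L\le\log\bigl(k+(q-1)/k\bigr)-(1-\bar\sigma)\log k .
\]
If $\bar\sigma<1-1/q$, then $E_q(\bar\sigma)>L$.
\end{lemma}
\begin{IEEEproof}
Let $v(\gamma)=\int\log|(\gamma-\gamma')/(1-\gamma')|\,d\mu_L(\gamma')$. If $|\gamma|\le1$ and $\re\gamma,\re\gamma'\le0$, then
\[
|1-\gamma\bar\gamma'||1-\gamma\gamma'|\le1+|\gamma'|^2\le|1-\gamma'|^2 .
\]
Hence $v\le V_L$ on the part of $\bS$ in the disc. Outside the disc, which occurs only for $q\le3$, the same inequality at $1/\bar\gamma$ gives $v\le\bar\sigma\log|\gamma|\le V_L$. So $v\le\log|\hb|-L$ on $\bS$.

Put $\alpha=(1+kt)(1+(q-1)t/k)$ and $\beta=1-t^2$. With $qa=k+(q-1)/k\ge q$, we get $\ha=q(1+at)$ and $\hb=qt(t+a)$. These have equal moduli for $|t|=1$. The function $\log|\alpha|+v(\beta/\alpha)$ is subharmonic in $t$, vanishes at $t=0$, and has Riesz mass at least $1-\bar\sigma$ at $t=-1/k$. Jensen's formula gives $(1-\bar\sigma)\log k\le\log(qa)-L$.

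If $\bar\sigma\le2/q$, the choice $k^2=(q-1)(2/\bar\sigma-1)$ yields $L\le h_q(\bar\sigma/2)<E_q(\bar\sigma)$. Otherwise take $k=q-1$. The resulting bound $\log q-(1-\bar\sigma)\log(q-1)$ is affine in $\bar\sigma$, and lies below $E_q$ at both ends of $[2/q,1-1/q]$.
\end{IEEEproof}

Parametrize conjugate pairs on $\bS$ by $x=|\gamma|^2\le\min(1,\zeta^{-2})$. Then $|\hb|^2=1+(q-1)x$. Let $F_L(x)=\log|\hb|-L-V_L\ge0$.

\begin{lemma}\label{lem:arc}
If $\supp\mu_L\subseteq\{|\gamma|\le1/8\}$, then $\Gamma_L=\supp\mu_L$ is an arc $\{x\le x_L\}$, possibly all of $\bS$. Moreover, $F_L(x)\ge c(x-x_L)^2$ for $x\ge x_L$, with $c$ locally uniform in $L$.
\end{lemma}
\begin{IEEEproof}
Pairing conjugate poles gives
\[
2F_L=\log(1+(q-1)x)-2L+\int\bigl(\tfrac12\log\Xi-\log|x-x'|\bigr)d\mu_L ,
\]
where $\Xi=|1-\gamma\bar\gamma'|^2|1-\gamma\gamma'|^2=1-2a_1x+a_2x^2$ and
\[
a_1=x'(1+2\zeta^2(1-x')),\qquad a_2=x'(x'+4\zeta^2(1-x')).
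\]
Here $\Xi\ge(7/8)^4$, and $a_2\ge a_1^2$ because $\zeta^2x'\le1$. Hence
\[
(x\partial_x)^2\tfrac12\log\Xi=-\frac{a_1x}{\Xi}+\frac{2(a_2-a_1^2)x^2}{\Xi^2}\ge-\frac{a_1x}{\Xi}.
\]
We also have
\[
a_1\le(1+2\zeta^2)\min(\tfrac1{64},\zeta^{-2})\le\frac{q-1}{2(1+(q-1)x)^2}.
\]
Indeed, the last expression is at least $3/32$ for $q\le4$, and at least $(\zeta+\frac12)(1+1/\zeta)^{-4}$ for $q\ge5$.

Off the support, $-\log|x-x'|$ is convex in $\log x$. Since $\frac12(8/7)^4<1$, it follows that $(x\partial_x)^2F_L\ge cx$ there. But $F_L\ge0$, and $F_L$ vanishes at $0$ and on the support. So the support has no gaps, and $F_L$ grows at least quadratically beyond it.
\end{IEEEproof}

Let $\theta_L$ be the harmonic measure of $\Gamma_L$ in the disc. Take $L<L'$. We have $0\le V_L-V_{L'}\le L'-L$, with equality on the right on $\Gamma_L$. Thus $\Gamma_L\subseteq\Gamma_{L'}$, and the maximum principle gives
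\[
(L'-L)\theta_L\le V_L-V_{L'}\le(L'-L)\theta_{L'} .
\]
Suppose that Lemma~\ref{lem:arc} applies to both values. Since $F_L\le L'-L$ on $\Gamma_{L'}$, every point of $\Gamma_{L'}$ is within $O((L'-L)^{1/4})$ of $\Gamma_L$. Beurling's estimate gives $\theta_{L'}-\theta_L=O((L'-L)^{1/8})$. By reflection in $\T$, the same bound holds for the normal derivatives on $\T$. Writing $\theta_L'(\phi)$ for the inner normal derivative, we obtain
\begin{equation}\label{eq:holder}
\begin{aligned}
V_{L+y}&=V_L-y\,\theta_L+O(|y|^{9/8})\quad\text{in the disc},\\
\Delta_q(L+y)&=\Delta_q(L)+y\,\theta_L'(0)+O(|y|^{9/8}).
\end{aligned}
\end{equation}

Call $L\in(0,L^\circ)$ \emph{regular} if Lemma~\ref{lem:arc} applies in a neighborhood of $L$ and $\max\sigma<1-1/q$.

\begin{lemma}\label{lem:regular}
Under the hypothesis of Proposition~\ref{prop:osc}, every $L_b$ is regular and $\theta'_{L_b}(0)=1/\lambda$.
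\end{lemma}
\begin{IEEEproof}
Points of $\Gamma_L$ satisfy $1+(q-1)x\le e^{2L}$. So small $L$ are regular, and $\Delta_q'(L)\to0$ as $L\to0$. By~\eqref{eq:lagr}, all $L_b$ are positive, and the formula for $\lambda$ follows from regularity and~\eqref{eq:holder}. As $\delta\to0$, all $L_b\to0$, which settles the first case.

Now let $q_m\ge30$ and $\delta\le\frac23p_m$, so that $\Delta_m(L_m)\le\frac23$. For $q=q_m$, the circle $\bS$ lies in $|\gamma|\le1/14$, so $\frac{13}{15}\bar\sigma\le\sigma\le\frac{15}{13}\bar\sigma$. At $L=L^\circ$, Lemma~\ref{lem:turan} with $k=q-1$ gives
\[
\Delta_q(L^\circ)\ge\tfrac{13}{15}\Bigl(1-\frac{\log2}{\log29}\Bigr)>\tfrac23 .
\]
Hence $L_m<L^\circ$. Also $\max\sigma\le\frac23(\frac{15}{13})^2<1-1/q$, so $L_m$ is regular.

For $q\ge5$, a M\"obius map shows that the harmonic measure of all of $\bS$ has inner normal derivative $1/\lambda_q$ at $1$, where
\[
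\lambda_q=\sqrt{q/(q-4)}\,\operatorname{arccosh}(q/2-1).
\]
This increases with $q$. By monotonicity of harmonic measure, $\lambda\ge\lambda_{q_m}>3.57$.

If $18\le q_b<q_m$, then $\bS\subseteq\{|\gamma|\le1/8\}$. At $L=\frac12\log q_b$ we have $\Delta_b'=1/\lambda_{q_b}>1/\lambda$. So $L_b<\frac12\log q_b$, and $L_b$ is regular.

If $q_b\le17$, let $L^*\le\frac12\log q_b$ be the largest value up to which the support stays in $|\gamma|\le1/8$. Lemma~\ref{lem:arc} shows that $x_{L^*}=1/64$. Indeed, otherwise $L^*<\frac12\log q_b$, and the support would stay small beyond $L^*$. The arc $\Gamma_{L^*}$ then has logarithmic capacity $1/16$. Since $\iint\log|1-\gamma\bar\gamma'|\le0$ for every measure on the arc, its Green equilibrium mass is at least $1/\log16$. On the arc, the Poisson kernel at $1$ equals $(1-x)/(1+(q_b-1)x)\ge63/80$. So the left derivative of $\Delta_b$ at $L^*$ is at least $63/(80\log16)>1/3.53>1/\lambda$. Hence $L_b<L^*$, and $L_b$ is regular.
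\end{IEEEproof}

Write $\theta_b,\sigma_b$ for the functions attached to $L_b$, and let $t_b(\phi)=\int_0^\phi\theta_b'$.

\begin{lemma}\label{lem:common}
There are $t_0>0$ and $\phi_b\in(0,\pi)$ with $t_b(\phi_b)=t_0$ for all $b$, such that $w_b^0=\sigma_b(\phi_b)$ makes $(\w^0,\phi)$ admissible.
\end{lemma}
\begin{IEEEproof}
Both $\sigma_b$ and $\theta_b'$ are positive mixtures of the symmetrized Poisson kernels of points $\gamma'\in\bS$ with $x=|\gamma'|^2\le1/64$. With $X=1+x+2\zeta x\cos\phi$, such a kernel is
\[
k(\phi)=\frac{(1-x)X}{X^2-4x(1-\zeta^2x)\sin^2\phi}.
\]
We have $k(\phi)\ge(1-x)/X\ge k(0)\ge7/9$, so $\lambda t_b(\phi)\ge\phi$. Since $\re\gamma'\le0$, for $0\le\phi\le\pi$,
\[
\int_0^\phi k=\phi+2\sum_{j\ge1}\frac{\re(\gamma'^j)}j\sin j\phi\le\phi+\frac1{56}.
\]
Hence $\lambda t_b(1.7)\le\frac97(1.7+\frac1{56})<\frac94$. Choose $t_0$ close to $9/(4\lambda)$, with $\phi_1/\pi$ irrational. Then all $\phi_b\in(1.7,2.3)$, so $-\frac23\le\cos\phi_b\le-\frac18$.

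The inequality $k(\phi)\ge1$ is equivalent to
\[
2(1-\zeta^2x)\sin^2\phi\ge X(1+\zeta\cos\phi).
\]
It holds in this range, because $\zeta^2x\le\min(1,\zeta/8)$ and $2\sin^2\phi\ge10/9>X$. Also, $k(0)<1$. Thus $\Delta_b(L_b)<\bar\sigma_b\le w_b^0<1-1/q_b$. Lemma~\ref{lem:turan} gives $E_{q_b}(w^0_b)>L_b$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:osc}}\label{app:test}

Take the pair of Lemma~\ref{lem:common}, and suppose that an extremal sequence is smooth there. We construct a test function whose pairing with $a$ has incompatible lower and upper bounds. Where homogeneity requires it, $p_b$ is replaced by $n_b/n$; this costs only factors $e^{o(n)}$.

Odd reflection in $\T$ extends $V_{L_b}$ and $\theta_b$ harmonically from the inner side to $1/8<|\gamma|<8$. Call the first extension $\tilde V_b$, and put $\tilde V=\sum_bp_b\tilde V_b$. On this annulus cut along the negative axis, let $\mathcal V_b$ and $s_b$ be holomorphic, with real parts $\tilde V_b$ and $\theta_b$, vanishing at $1$. Then $s_b$ is a conformal coordinate near the cut circle, and $s_b(e^{\pm i\phi_b})=\mp it_0$.

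\emph{Step 1: the weight.} Let
\[
U(u)=\max_{\text{splits }\mathbf L'}\Bigl\{\sum_bp_b\bigl(V_{L_b'}(u_b)+L_b'\bigr)\Bigr\}-\Lambda(\delta).
\]
This function is plurisubharmonic and satisfies both inequalities of Lemma~\ref{lem:major}. Define
\[
\kappa(\w)=\inf_{\br>0}\Bigl\{U(\br)-\sum_bp_bw_b\log r_b\Bigr\},
\]
and define $\hat\kappa$ likewise in the hatted coordinates. The expression being optimized is concave in $\mathbf L'$ and convex in $\log\br$, so the infimum and the maximum commute. Proposition~\ref{prop:upper}, applied on a fine net of splits, now gives
\begin{equation}\label{eq:flat}
\sum_\w a(\w)e^{n\kappa(\w)}\lesssim\rho,\qquad|\cQ|\sum_\bj\hat a(\bj)e^{n\hat\kappa(\bj)}\lesssim\rho .
\end{equation}

Near the unit torus, writing $\theta^\pm$ for positive and negative parts,
\begin{equation}\label{eq:growth}
U-\tilde V\ge c\sum_b\theta_b^-+c\max_b|\theta_b^+-\theta_1^+|^9 .
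\end{equation}
To see this, take $L_b'=L_b+y_b$ with $\sum_bp_by_b=-C|y|^{9/8}$. This is a split by~\eqref{eq:holder}, because all $\Delta_b$ have the same slope $1/\lambda$. Use~\eqref{eq:holder} for the blocks with $|\gamma_b|\le1$. For the others, use~\eqref{eq:outside} and $\sigma_b<1-1/q_b$. The left side is then at least $c\sum\theta_b^--\sum p_by_b\theta_b^+-C|y|^{9/8}$. Optimizing over $y$ gives~\eqref{eq:growth}.

\emph{Step 2: the region.} We claim that $V_{L_b}(u)<V_{L_b}(u^\vee)$ at $\gamma=e^{i\phi}$ for $0<|\phi|<\pi$. If $|\omega|\ne1$, the right side is smooth near this point, while the left side has a convex kink across $\T$. So equality would violate Lemma~\ref{lem:major}. If $|\omega|=1$, then $q_b\le3$ and the right side is $\frac12\log q_b-L_b>0$.

Near $\gamma=1$, the function $\mathcal V_b-\log\ha$ is holomorphic in $\omega$. Its derivative at $\omega=0$ is $q_b-1-q_b\Delta_b(L_b)>0$. So the strict inequality also holds near $\gamma=1$ in the closed disc, except on the real axis.

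Fix $W,\nu,\eta$ as in~\eqref{eq:smooth}, with $\nu$ less than the radius of $W$ and with $\kappa_{\mathbf L}=0$ on $W$. Let $\cN$ be the set where $|\arg\gamma_b-\phi_b|<\nu'$ for all $b$, together with its conjugate. Here $\nu'\le\nu$ is so small that $|\sigma_b-w_b^0|<\nu/8$ on these arcs.

Choose a rectangle $\mathcal R=\{|\re s|\le\theta_*,\ |\im s|\le t_*\}$ that covers the closed arcs in its interior and on which all $s_b^{-1}$ are defined. Take $\theta_*$ so small that~\eqref{eq:growth} holds near $\mathcal R^m$. We also require the strict inequality above at the non-real points near $\mathcal R$ with $\re s\ge0$. Finally, fix $\nu_0>0$ so small that the polydisc $|\omega_b|\le\nu_0$ lies in $\mathcal R^m$; Step~4 imposes one more condition on it.

\emph{Step 3: the test function.} Let $I$ be a short open interval about $t_0$, such that $\pm i\bar I$ lies within all the arcs that define $\cN$. Form $\mathcal K$ from the boundary of the right half of $\mathcal R$, by removing $\pm iI$ and adding $[0,\theta_*]$. This compact set has empty interior and connected complement. The function $|s|^{12}/s^{12}$ is continuous on it, being $1$ near $0$. By Lavrentiev's theorem, some real polynomial $\Theta$ satisfies $\re(s^{12}\Theta(s))\ge\frac12|s|^{12}$ on $\mathcal K$. Put
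\[
\Psi=-C_1s_1^{12}\Theta(s_1)-C_2\sum_b(s_b-s_1)^{12},\qquad\psi=\re\Psi .
\]
Let $\chi$ be a conjugation-invariant cutoff, equal to $1$ on $\mathcal R^m$ and supported close to it. When the $\theta_b$ are equal, $(s_b-s_1)^{12}=|s_b-s_1|^{12}$. So, taking $C_1$ and then $C_2$ large, we obtain the following on $\supp\chi$:
\begin{enumerate}
\item[(a)] $\psi<-2$ on $\supp\bar\partial\chi$ wherever $\theta_1=\dots=\theta_m\ge0$;
\item[(b)] $\psi<-2$ wherever $s_1=\dots=s_m\ge0$ and some $\omega_b\ge\nu_0$;
\item[(c)] $\psi\le-c|s|^{12}$ on the unit torus outside $\cN$.
\end{enumerate}

Let $\epsilon$ be small, put $\tau=\epsilon^2$, and define
\[
H=\sum_bp_b\mathcal V_b+\epsilon\Psi+\tau^9s_1 .
\]
Constants below do not depend on $\epsilon$. By~\eqref{eq:growth}, (a) and compactness, $\re H\le U-\epsilon$ on $\supp\bar\partial\chi$.

H\"ormander's theorem~\cite[Th.~4.4.2]{Hor} solves $\bar\partial v=e^{nH}\bar\partial\chi$ with
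\[
\int|v|^2e^{-2nU}\prod_b(1+|\gamma_b|^2)^{-2}\lesssim e^{-2\epsilon n}.
\]
The entire function $\chi e^{nH}-v$ therefore has degree at most $n_b$ in $\gamma_b$. After symmetrizing under conjugation, it is $P_g$ for a real radial $g$. Since $U$ is Lipschitz, the interior estimate for $\bar\partial$ on balls of radius $1/n$, in each affine chart, gives
\begin{equation}\label{eq:approx}
|P_g-\chi e^{nH}|\lesssim e^{n(U-\epsilon)}\quad\text{everywhere.}
\end{equation}
We estimate $(a,g_\tau)$, where $g_\tau=g\,e^{-\tau\wt}$.

\emph{Step 4: the Fourier side.} Compute $\hat g[\bj]$ by Cauchy's formula on a torus $|\omega_b|=\varrho_b$. Choose the radii to minimize the expression defining $\hat\kappa(\bj)$ over a slowly growing compact box, so that $\hat\kappa(\bj)$ is attained up to $o(1)$.

Suppose that some $\varrho_b\ge\nu_0$. By Step~2 and~\eqref{eq:growth}, the equality $\tilde V=U(u^\vee)$ can hold on $\supp\chi$ only at points covered by (b). By compactness and~\eqref{eq:approx}, $|\hat g[\bj]|\lesssim e^{n(\hat\kappa(\bj)-\epsilon)}$.

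Otherwise, minimality and the Lipschitz property give $j_b\le C\nu_0$ for all $b$. Up to an error of the same size, $\hat g[\bj]$ is then the Taylor coefficient of $\prod\omega_b^{k_b}$ in $e^{nh(\omega)}$. Here $k_b=n_bj_b$ and $h=H-\sum_bp_b\log\ha_b$.

This coefficient is positive, by the saddle-point argument of De~Angelis~\cite{DeA}. Indeed, all $\partial_bh(0)$ are positive, so the equations $n\omega_b\partial_bh=k_b$ have a solution with $0\le\omega_b=O(\nu_0)$. On the torus through it, the normalized Cauchy integrand is
\[
\exp\Bigl(\sum_bk_b(e^{it_b}-1-it_b)+O\bigl(\nu_0\textstyle\sum_bk_bt_b^2\bigr)\Bigr).
\]
Without the error term, its mean is $\prod_bk_b^{k_b}e^{-k_b}/k_b!\ge c\prod_b(1+k_b)^{-1/2}$. The error term changes the mean by $O(\nu_0)\prod_b(1+k_b)^{-1/2}$. For small $\epsilon$ these constants depend only on the $\mathcal V_b$, so $\nu_0$ can be fixed in Step~2 to ensure positivity.

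Hence $g=g^++g'$, with $\hat g^+\ge0$ and $|P_{g'}(u)|\lesssim e^{n(U(u^\vee)-\epsilon)}$. Multiplication by $e^{-\tau\wt}$ preserves positive definiteness, and changes the last bound by a factor of at most $e^{C\tau n}$. By~\eqref{eq:flat}, $g'$ contributes $\lesssim\rho e^{-\epsilon n/2}$ to $(a,g_\tau)$.

The part $g^+$ contributes at least $\rho P_{g^+}(e^{-\tau},\dots,e^{-\tau})$. At this point, $\tilde V\ge-\delta\tau$, $\psi=O(\tau^{12})$ and $s_1=\tau/\lambda+O(\tau^2)$. By~\eqref{eq:approx},
\begin{equation}\label{eq:low}
(a,g_\tau)\gtrsim\rho\exp\bigl(n(-\delta\tau+\tau^{10}/(2\lambda))\bigr).
\end{equation}

\emph{Step 5: the word side.} Since $U(0)=-\Lambda(\delta)$, we have $|g(0)|\lesssim\rho e^{-\epsilon n}$.

Let $\w$ be a type of weight at least $d$. Compute $g[\w]$ on a torus $|\gamma_b|=r_b$ that attains $\kappa(\w)$ up to $o(1)$. We may assume that $\max_br_b\ge1$. Indeed, while all radii are below $1$, multiplying them by $e^h$ raises $U$ by at most $\delta h$. For $\w\in W$ we have $\kappa(\w)=0$, and we take the unit torus.

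Put $\theta=\max_b|\theta_b|$. On such a torus, \eqref{eq:growth} gives $U(\br)-\tilde V\ge c\theta^9$. Outside $\cN$, property (c) and the vanishing of $\Psi$ to order $12$ give
\[
\psi\le-c|\im s|^{12}+C\theta(|\im s|+\theta)^{11}+C\theta^{12}\le C'\theta^{12}.
\]
Also, $\tau^9\theta\le\frac c2\theta^9+C\tau^{81/8}$. Therefore
\begin{equation}\label{eq:primal}
\re H\le U(\br)+C\tau^{81/8}
\end{equation}
outside $\cN$. The same bound holds inside $\cN$, unless $\theta=O(\epsilon^{1/9})$.

In the remaining case, let $g_0[\w]$ be the part of the Cauchy integral of $e^{nH}$ that lies over $\cN$. Suppose that $|w_b-w_b^0|\ge\nu/4$ for some $b$. Push the $b$-th arc radially by a small fixed distance, in the direction in which $\tilde V_b-w_b\log|\gamma_b|$ decreases. On the displaced arc, the exponent drops by a constant. On the two connecting segments, $\psi\le-c$ by (c). So
\[
|g_0[\w]|\lesssim e^{n(\kappa(\w)-c\epsilon)}.
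\]
In particular, this holds for all $\w\notin W$.

For the sum over $W$, insert the identity
\[
1=\prod_b(n_b+1)\int_{[0,1]^m}\Bin_\y(\w)\,d\y .
\]
First let $|\y-\w^0|_\infty\le\nu/2$. Multiplication by $e^{-\tau\wt}$ turns $\Bin_\y$ into a multiple, at most $1$, of $\Bin_{\y'}$ with $\y'=\y+O(\tau)$. Moreover, $g_0$ is a superposition of the phases in~\eqref{eq:smooth} and their conjugates, with total weight at most $e^{C\epsilon n}$. These $\y$ therefore contribute $\lesssim\rho e^{(C\epsilon-\eta)n}$.

For every other $\y$, each $\w\in W$ satisfies $|\w-\w^0|_\infty\ge\nu/4$ or $\Bin_\y(\w)\le e^{-c\nu^2n}$. Since $a\lesssim\rho$ on $W$, these $\y$ contribute $\lesssim\rho e^{-c\epsilon n}$.

Combining these estimates with~\eqref{eq:flat}, \eqref{eq:approx} and~\eqref{eq:primal}, and recalling that $\tau=\epsilon^2$, we obtain
\[
(a,g_\tau)\lesssim\rho\exp\bigl(n(-\delta\tau+C\tau^{81/8})\bigr).
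\]
Since $81/8>10$, this contradicts~\eqref{eq:low} for small $\epsilon$.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ABCR} A. Akhiiarov, P. Boyvalenkov, D. Cherkashin, and A. Raigorodskii, ``Quantum channel bounds for constant-composition codes,'' arXiv:2611.10827, 2026.
\bibitem{AG} O. Alrabiah and V. Guruswami, ``Binary code rate bounds via classical--quantum channels,'' arXiv:2608.09347, 2026.
\bibitem{Barg} A. Barg, ``Comments on the recent improvements of the MRRW bounds,'' arXiv:2609.01860, 2026.
\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces}. Springer, 1976.
\bibitem{BE} W. Bergweiler and A. Eremenko, ``Distribution of zeros of polynomials with positive coefficients,'' \emph{Ann. Acad. Sci. Fenn. Math.}, vol.~40, 2015; arXiv:1409.4640.
\bibitem{Bou} J. Bourgain, ``More on the sum-product phenomenon in prime fields and its applications,'' \emph{Int. J. Number Theory}, vol.~1, 2005.
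\bibitem{BHOS} A. E. Brouwer, H. O. H\"am\"al\"ainen, P. R. J. \"Osterg{\aa}rd, and N. J. A. Sloane, ``Bounds on mixed binary/ternary codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~44, 1998.
\bibitem{DeA} V. De Angelis, ``Asymptotic expansions and positivity of coefficients for large powers of analytic functions,'' \emph{Int. J. Math. Math. Sci.}, pp.~1003--1025, 2003.
\bibitem{Del} P. Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, no.~10, 1973.
\bibitem{GJL} W. Gay, F. G. Jeronimo, and L. Liu, ``The honeycomb framework for code bounds,'' arXiv:2608.20287, 2026.
\bibitem{Hor} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd~ed. North-Holland, 1990.
\bibitem{Kai} K. Kaipa, ``An improvement of the asymptotic Elias bound for non-binary codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, 2018.
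\bibitem{Kis} C. O. Kiselman, ``The partial Legendre transformation for plurisubharmonic functions,'' \emph{Invent. Math.}, vol.~49, 1978.
\bibitem{Lev} V. I. Levenshtein, ``Universal bounds for codes and designs,'' in \emph{Handbook of Coding Theory}. Elsevier, 1998.
\bibitem{Lit} B. Litjens, ``Semidefinite bounds for mixed binary/ternary codes,'' arXiv:1606.06930, 2016.
\bibitem{MRRW} R. J. McEliece, E. R. Rodemich, H. Rumsey, and L. R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol.~23, 1977.
\bibitem{OAI} OpenAI, \emph{Ten Advances in Mathematics and Theoretical Computer Science}, Chs.~1--2, 2026.
\bibitem{Sal1} A. Salmon, ``The half-rate linear programming bound for binary codes is $\frac12-\frac1\pi$,'' arXiv:2609.03736, 2026.
\bibitem{Sal2} A. Salmon, ``The rate of the Delsarte bound for binary codes and spheres,'' arXiv:2610.21263, 2026.
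\bibitem{Sid} V. Sidorenko, G. Schmidt, E. Gabidulin, M. Bossert, and V. Afanassiev, ``On polyalphabetic block codes,'' in \emph{Proc. IEEE Inform. Theory Workshop}, 2005.
\bibitem{YAPW} Y. Yehezkeally, H. Al Kim, S. Puchinger, and A. Wachter-Zeh, ``Bounds on mixed codes with finite alphabets,'' arXiv:2212.09314, 2022.
\end{thebibliography}
\end{document}
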